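\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\MMS}{\mathsf{MMS}}

\title{Maximin-Aware Allocations of Indivisible Chores:\\ MMAX Can Fail for Almost All Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation of chores is maximin-aware up to any item (MMAX) if every agent, after dropping any one of her chores, is sure that someone else is at least as burdened, however the other agents' chores are distributed. For additive costs, Wei, Li and Li [IJCAI 2023] showed that MMAX allocations exist under equal weights, and that under arbitrary weights MMAX can be approximated within $1+O(1/n)$ for $n$ agents. They left open whether any loss is necessary when $n\ge3$. We show that it is, for every $n$ and almost every choice of weights: the weight vectors that admit an instance with no MMAX allocation form an open dense set of full measure. An explicit family rules out the ratio $1+(9n)^{-7}$, so the optimal worst-case ratio is $1+n^{-\Theta(1)}$. For two agents we give a polynomial-time algorithm with the optimal ratio $\sqrt{\phi}\approx1.272$, where $\phi$ is the golden ratio.
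\end{abstract}

\section{Introduction}

When a group shares out unpleasant tasks, its members seldom have the same obligations. A full-time employee is expected to do more than a part-time one, and a large department more than a small one. Fair allocation models this by giving each agent a \emph{weight} and comparing costs per unit of weight. The survey of Amanatidis et al.~\cite{survey} gives an overview of the area.

With indivisible items, neither \emph{envy-freeness} nor \emph{proportionality} can be guaranteed, so both are relaxed by disregarding an item. Disregarding a suitably chosen item gives EF1 \cite{lipton,budish}. Disregarding an arbitrary item gives EFX \cite{efx} and PROPX \cite{moulin}. For chores with additive costs and arbitrary weights, EF1 allocations \cite{wzz,hsy} and PROPX allocations \cite{llw} always exist, while EFX allocations need not \cite{hsy}. This paper asks whether a much weaker comparison between agents can be guaranteed up to any chore.

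\subsection{Maximin-Aware Fair Allocation}

Epistemic fairness concerns agents who do not see the whole allocation \cite{epistemic}. Chan et al.~\cite{chan} introduced \emph{maximin-awareness} (MMA) for agents who see only their own bundles. Such an agent is content if, for every way of distributing the other items, at least one other agent does no better than she does. The relaxations up to one item and up to any item are called MMA1 and MMAX.

Wei, Li and Li~\cite{wll} carried these notions over to chores and to weighted agents. They showed that MMA1 allocations always exist, and that MMAX allocations exist under equal weights. Under arbitrary weights they approximated MMAX within $1.91$ for two agents and within less than $1+\frac{2}{n-1}$ for $n\ge3$ agents. For two agents MMAX coincides with EFX, and a lower bound of about $1.272$ is due to Hajiaghayi, Springer and Yami~\cite{hsy}. Wei et al.\ left open whether any lower bound holds for $n\ge3$.

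The two-agent bound does not carry over by adding agents. Each new agent accepts any single chore, however costly. Moreover, a complaint becomes harder to justify, because it needs a distribution in which \emph{all} other agents are strictly better off. Since the known ratio tends to $1$, one could hope that exact MMAX allocations exist once there are enough agents.

\subsection{Our Problem and Main Contribution}

We study $n$ agents with additive costs and positive weights. Our main result is that no number of agents is enough, and that the weights for which MMAX is guaranteed are exceptional.

\begin{itemize}[leftmargin=*]
\item \textbf{Non-existence.} For every $n\ge2$ and every weight vector whose entries are linearly independent over $\mathbb{Q}$, some instance has no MMAX allocation (Theorem~\ref{thm:main}). The instance has four kinds of chores, ranked in the same way by all agents. It follows that the weight vectors admitting such an instance form an open dense set of full measure. They include rational vectors arbitrarily close to equal weights, although equal weights always admit an MMAX allocation.

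\item \textbf{The rate of convergence.} For every $n\ge3$ we give an explicit instance with $O(n^3)$ chores that has no $(1+(9n)^{-7})$-MMAX allocation (Theorem~\ref{thm:gap}). Together with the algorithm of \cite{wll}, this shows that the optimal worst-case ratio is $1+n^{-\Theta(1)}$. We do not determine the exponent.

\item \textbf{Positive results.} For two agents we improve the ratio $1.91$ to the optimal value $\sqrt\phi\approx1.272$, where $\phi=\frac{1+\sqrt5}{2}$ (Theorem~\ref{thm:two}). This is also the optimal ratio for weighted EFX for chores with two agents. For any $n$, the failure of MMAX can be confined to one agent, who still gets MMA1 (Proposition~\ref{prop:allbutone}).
\end{itemize}

Appendix~\ref{sec:goods} turns to goods. There we observe that a recent theorem of Farhat~\cite{farhat} rules out even MMA1 for sufficiently many additive agents with equal weights.

\subsection{Other Related Work}

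Weighted maximin shares for chores were introduced by Aziz, Chan and Li~\cite{acl}. Aziz and Li~\cite{azizli} showed that weighted PROPX is incompatible with Pareto optimality. Hajiaghayi et al.~\cite{hsy} also gave a three-agent instance without a weighted EFX allocation, which does not rule out the weaker notion MMAX. Epistemic EFX lies between these two notions, and it can always be achieved for additive agents with equal weights \cite{eefx}. Our impossibility results apply to its weighted version.

Our construction borrows two ideas. As in the counterexamples to maximin share fairness of Kurokawa, Procaccia and Wang~\cite{kpw}, all costs are small perturbations of one common measure. Its two cheapest chores play the role that they play in the two-agent bound of \cite{hsy}.

\section{Preliminaries}

There are agents $N=\{1,\dots,n\}$, with $n\ge2$, and chores $M=\{f_1,\dots,f_m\}$. Agent $i$ has a weight $w_i>0$, where $\sum_iw_i=1$, and an additive cost function $c_i:2^M\to\mathbb{R}_{\ge0}$ with $c_i(M)>0$. All notions below are invariant under scaling of $c_i$, so we do not normalize costs. An allocation $(X_1,\dots,X_n)$ is a partition of $M$. We write $X_{-i}=M\setminus X_i$ and $S-f=S\setminus\{f\}$. In the view of agent $i$, the \emph{load} of a bundle $S$ on agent $j$ is $c_i(S)/w_j$.

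\subsection{Fairness Concepts}

\begin{definition}[\textbf{EFX and PROPX}]
For $\alpha\ge1$, an allocation is $\alpha$-EFX to agent $i$ if $c_i(X_i-f)/w_i\le\alpha\,c_i(X_j)/w_j$ for all $f\in X_i$ and $j\ne i$. It is \emph{epistemic EFX} to her if it becomes $1$-EFX to her after some redistribution of $X_{-i}$. It is PROPX to her if $c_i(X_i-f)\le w_i\,c_i(M)$ for all $f\in X_i$.
\end{definition}

An allocation has a property if it has it for every agent, and we omit $\alpha$ when $\alpha=1$.

\subsection{Maximin-Awareness and Its Relaxations}

For $S\subseteq M$, let
\[
\MMS_i(S,n-1)=w_i\cdot\min_{(Z_j)_{j\ne i}}\ \max_{j\ne i}\frac{c_i(Z_j)}{w_j},
\]
where $(Z_j)_{j\ne i}$ ranges over the partitions of $S$ among the agents other than $i$.

\begin{definition}[\textbf{MMA1 and MMAX} \cite{wll}]
For $\alpha\ge1$, an allocation is $\alpha$-MMAX to agent $i$ if
\begin{equation}\label{eq:mmax}
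c_i(X_i-f)\le\alpha\cdot\MMS_i(X_{-i},n-1)
\end{equation}
for every $f\in X_i$. It is $\alpha$-MMA1 to her if $X_i=\emptyset$ or \eqref{eq:mmax} holds for some $f\in X_i$.
\end{definition}

Whether \eqref{eq:mmax} holds does not depend on how $X_{-i}$ is allocated. For a fixed $\alpha$, we say that agent $i$ \emph{rejects} the bundle $X_i$ if \eqref{eq:mmax} fails for some $f\in X_i$, and that she \emph{accepts} it otherwise.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*),nosep]
\item An agent who rejects a bundle rejects all its supersets.
\item If $c_i(X_i-f)\le w_i\,c_i(M-f)$, then \eqref{eq:mmax} holds for $f$ with $\alpha=1$.
\item Every epistemic EFX allocation is MMAX.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), enlarging $X_i$ cannot decrease the left side of \eqref{eq:mmax} or increase its right side. The hypothesis of (ii) is equivalent to $c_i(X_i-f)/w_i\le c_i(X_{-i})/(1-w_i)$. For any distribution of $X_{-i}$, the right side of this inequality is the weighted average of the other agents' loads. It is at most their largest load, which gives (ii). It is also at least their smallest load, so (iii) follows from (ii).
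\end{proof}

\paragraph{Ordered instances.} An instance is \emph{ordered} if $c_i(f_1)\ge\dots\ge c_i(f_m)$ for all $i$. The \emph{last} chore of a bundle is the one with the largest index. In an ordered instance, it suffices to check \eqref{eq:mmax} for the last chore to establish $\alpha$-MMAX.

\begin{lemma}[{\cite[Lemmas 1--3]{wll}}]\label{lem:ordered}
Sort each agent's costs to obtain an ordered instance. Any allocation of it can be converted in polynomial time into an allocation of the original instance in which each agent keeps her $\alpha$-MMA1 or $\alpha$-MMAX guarantee.
\end{lemma}

\section{Non-Existence of MMAX Allocations}

We begin with a three-agent example and then isolate the conditions that make it work. We meet these conditions first for almost all weights and then with an explicit gap.

\subsection{An Instance with Three Agents}

\begin{example}\label{ex:three}
There are two large chores, nine small chores, and two further chores $e$ and $z$. Table~\ref{tab:costs} gives the costs, and the weights before normalization.

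\begin{table}[h]
\centering
\begin{tabular}{c|c|cccc}
\toprule
Agent & Weight & large & small & $e$ & $z$\\
\midrule
1 & 6000 & 6000 & 1000 & 0 & 0\\
2 & 7001 & 5993 & 1000 & 0 & 0\\
3 & 8010 & 5900 & 1000 & 200 & 0\\
\bottomrule
\end{tabular}
\caption{An instance with 13 chores and no MMAX allocation.}\label{tab:costs}
\end{table}

Give a large chore \emph{size} $6$ and a small chore size $1$. Table~\ref{tab:reject} lists rejected bundles. In each row, the agent drops the chore named last, and her load still exceeds both loads in the stated distribution of the other chores. All loads use the weights of Table~\ref{tab:costs}.

\begin{table}[h]
\centering\small
\begin{tabular}{cllll}
\toprule
Agent & Bundle & Her load & Distribution of the rest & Other loads\\
\midrule
any & large, large & $>0.73$ & 4 small, $e$, $z$ to the lighter; 5 small to the heavier & $<0.72$\\
1 & size 6, any chore & $=1$ & size $\le7$ to agent 2; size $\le8$ to agent 3 & $<1$\\
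2 & size 7, any chore & $>0.99885$ & at most a large to agent 1; size $\le8$ to agent 3 & $<0.99884$\\
3 & size 8, small & $>0.986$ & a large to agent 1; size 6, $e$, $z$ to agent 2 & $<0.984$\\
3 & size 8, $e$, $z$ & $>1$ & a large to agent 1; size 7 to agent 2 & $<1$\\
\bottomrule
\end{tabular}
\caption{Rejected bundles in Example~\ref{ex:three}.}\label{tab:reject}
\end{table}

By Lemma~\ref{lem:basic}(i), the three bundles of an MMAX allocation would have sizes at most $6$, $7$ and $8$. The total size is $21$, so these sizes are exact. Then agents 1 and 2 can hold neither $e$ nor $z$, and agent 3 cannot hold both. Hence no MMAX allocation exists.
\end{example}

Each agent in the example has a quota, and her cheapest way to fill it uses as many large chores as possible. The quotas leave different remainders modulo $6$, so these cheapest bundles mix large and small chores in different proportions. A slight disagreement about the cost of a large chore then lets each agent regard her own mixture as the heaviest. Meanwhile, there are so many small chores that nobody accepts an additional large chore in place of her remainder.

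\subsection{A Construction for Arbitrary $n$}

Fix the weights. The construction takes positive integers $\sigma$, $t_i$, $r_i$ and real numbers $\eta_i\ge0$, for $i\in N$. The \emph{quota} of agent $i$ is $q_i=\sigma t_i+r_i$. Table~\ref{tab:general} lists the chores. Their total size is $\sum_iq_i$.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
\toprule
 & large & small & $e$ & $z$\\
\midrule
Number of chores & $\sum_it_i-(n-2)$ & $\sum_ir_i+(n-2)\sigma$ & 1 & 1\\
Size & $\sigma$ & 1 & 0 & 0\\
Cost to agent $a<n$ & $\sigma-\eta_a$ & 1 & 0 & 0\\
Cost to agent $n$ & $\sigma-\eta_n$ & 1 & $1/2$ & 0\\
\bottomrule
\end{tabular}
\caption{The general construction.}\label{tab:general}
\end{table}

In the view of agent $a$, the load of $t_i$ large and $r_i$ small chores on agent $i$ is
\[
L_a(i)=\frac{q_i-\eta_at_i}{w_i}.
\]

\begin{lemma}\label{lem:template}
Let $Q=\max_iq_i/w_i$ and $0<\Delta\le1$. Suppose that
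\begin{enumerate}[label=\textup{(C\arabic*)}]
\item $\sigma\ge8n$, \ $t_1,t_n\ge n$, \ $\sum_ir_i\le\sigma/4$, \ and $|t_i/w_i-t_j/w_j|\le1/4$ for all $i,j$;
\item $\eta_a\le\frac1{2n}\min\{1,w_1/w_n\}$ for all $a$;
\item $L_a(a)\ge L_a(i)+\Delta$ for all $a\ne i$;
\item $L_a(a)\ge L_a(n)+n\eta_a/w_n+\Delta$ for all $a<n$.
\end{enumerate}
Then the instance in Table~\ref{tab:general} is ordered, and it has no $\alpha$-MMAX allocation for any $\alpha<1+\Delta/Q$.
\end{lemma}

\begin{proof}
The instance is ordered because $\sigma-\eta_a\ge1$. Call a bundle $S$ \emph{bad for $a$} if there are a chore $f\in S$ and a distribution of $M\setminus S$ among the other agents whose largest load $\mu$, in the view of $a$, satisfies
\[
\mu\le Q\qquad\text{and}\qquad c_a(S-f)/w_a\ge\mu+\Delta .
\]
For $\alpha<1+\Delta/Q$ we have $\mu+\Delta>\alpha\mu$. So agent $a$ rejects every bundle that contains a bad one. We exhibit four kinds of bad bundles.

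\smallskip
\underline{Kind 1: $t_a+1$ large chores, for any agent $a$.} There are $\sum_{i\ne a}(t_i-1)$ other large chores, and we give $t_i-1$ of them to each $i\ne a$. Put $d_i=\lceil\sigma w_i/2\rceil+1\le\sigma$. By (C1),
\[
\sum_{i\ne a}(\sigma-d_i)\ge(n-1)\sigma-\frac\sigma2-2(n-1)\ge(n-2)\sigma+\sum_ir_i+1 .
\]
So we can distribute the small chores and $e$ with at most $\sigma-d_i$ of them going to agent $i$. We place $z$ anywhere. Since $\eta_a\le1$, the load on $i$ is at most
\[
\frac{(t_i-1)(\sigma-\eta_a)+\sigma-d_i}{w_i}\le(\sigma-\eta_a)\frac{t_i}{w_i}-\frac\sigma2\le(\sigma-\eta_a)\frac{t_a}{w_a}-\frac\sigma4 .
\]
After dropping one chore, agent $a$ has load $(\sigma-\eta_a)t_a/w_a\le Q$. As $\sigma/4\ge\Delta$, the bundle is bad.

\smallskip
For the other three kinds, call a set $F$ of large and small chores \emph{full for $a$} if its size is $q_a$. Since $r_a<\sigma$, it has $t_a-j$ large and $r_a+j\sigma$ small chores for some $j\ge0$. There are fewer than $(n-1)\sigma$ small chores in total, so $j\le n-2$. As $\eta_a\ge0$,
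\begin{equation}\label{eq:full}
c_a(F)/w_a\ge L_a(a).
\end{equation}
For $b\in\{1,n\}\setminus\{a\}$, define the \emph{$b$-distribution} as follows. Each $i\ne a$ gets $t_i$ large and $r_i$ small chores, except that $n-2-j$ of the large chores of agent $b$ are replaced by $\sigma$ small chores each. This is possible because $t_b\ge n$, and it uses exactly the large and small chores outside $F$. In the view of $a$, the load on each $i\notin\{a,b\}$ is $L_a(i)$, and the load on $b$ is at most $L_a(b)+n\eta_a/w_b$. Agent $i$ receives size $q_i$, so all these loads are at most $Q$.

\smallskip
\underline{Kind 2: a full set and any further chore $f$, for $a<n$.} Take the $n$-distribution, place $e$ and $z$ anywhere at no cost, and delete $f$. By (C3) and (C4), all loads are at most $L_a(a)-\Delta$. By \eqref{eq:full}, dropping $f$ shows that the bundle is bad.

\smallskip
\underline{Kind 3: a full set and a further small chore $f$, for $a=n$.} Take the $1$-distribution. Small chores are interchangeable and $r_1\ge1$, so we may assume that $f$ goes to agent 1. Replace it there by $e$ and $z$. By (C2), the load on agent 1 is now at most
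\[
L_n(1)+\frac{n\eta_n-1+1/2}{w_1}\le L_n(1).
\]
By (C3) and \eqref{eq:full}, dropping $f$ shows that the bundle is bad.

\smallskip
\underline{Kind 4: a full set together with $e$ and $z$, for $a=n$.} After dropping $z$, agent $n$ has load at least $L_n(n)+\frac1{2w_n}$. By (C2) we have $n\eta_n/w_1\le\frac1{2w_n}$. So by (C3), all loads in the $1$-distribution are at most $L_n(n)+\frac1{2w_n}-\Delta$.

\smallskip
Now suppose that an allocation is $\alpha$-MMAX. By Kind 1, each agent $a$ holds at most $t_a$ large chores. If her bundle had size greater than $q_a$, it would contain a full set and a further small chore, which Kinds 2 and 3 exclude. The total size is $\sum_aq_a$, so every agent holds a full set. By Kind 2, both $e$ and $z$ belong to agent $n$. This contradicts Kind 4.
\end{proof}

\subsection{Almost All Weights}

For given weights, we need integers $t_i$ and $q_i$ whose ratios to $w_i$ have approximately prescribed differences. Kronecker's theorem supplies them. It states that if $w_1,\dots,w_n$ are linearly independent over $\mathbb{Q}$, then the line $\{s\boldsymbol w:s\in\mathbb{R}\}$ is dense in the torus $\mathbb{R}^n/\mathbb{Z}^n$ \cite[Chapter XXIII]{hw}. We use the following standard consequence.

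\begin{lemma}\label{lem:kronecker}
Let $w_1,\dots,w_n>0$ be linearly independent over $\mathbb{Q}$, let $b_1,\dots,b_n\in\mathbb{R}$, and let $\delta>0$. There is $G$ such that every closed interval of length $G$ contains a number $s$ for which some integers $p_1,\dots,p_n$ satisfy $|p_i/w_i-s-b_i|<\delta$ for all $i$.
\end{lemma}

\begin{proof}
The requirement says that $s\boldsymbol w$ lies in a certain nonempty open subset $U$ of the torus. By density, the translates $U-s\boldsymbol w$ cover the torus. By compactness, finitely many of them do, say those for $s_1,\dots,s_h$. Thus for every real $s_0$, some $(s_0+s_j)\boldsymbol w$ lies in $U$. Take $G=2\max_j|s_j|$ and let $s_0$ be the midpoint of the interval.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$, and let the weights $w_1,\dots,w_n$ be linearly independent over $\mathbb{Q}$. There is an ordered instance with these weights, additive costs and four kinds of chores that has no MMAX allocation.
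\end{theorem}

\begin{proof}
We choose the parameters of Lemma~\ref{lem:template} in three steps.

\smallskip
\underline{Step 1: the numbers $t_i$.} Apply Lemma~\ref{lem:kronecker} with offsets $-\frac{i}{10n}$ and accuracy $\frac1{40n}$, on an interval far enough to the right. This gives integers $t_i\ge n$ such that the numbers $x_i=t_i/w_i$ are strictly decreasing in $i$ and $x_1-x_n<\frac1{10}$. Put $\xi_i=x_1-x_i$, so that
\[
0=\xi_1<\xi_2<\dots<\xi_n<\tfrac1{10}.
\]

\underline{Step 2: the numbers $\eta_a$.} Let $\eta_n=\frac1{2n}\min\{1,w_1/w_n\}$. For a number $\kappa>0$, put
\[
\eta_i=\kappa\xi_i\quad\text{and}\quad b_i=-\tfrac12\kappa\xi_i^2\quad(i<n),\qquad\qquad b_n=-\tfrac12\eta_n(\xi_n-\xi_{n-1}).
\]
Let $g(a,i)=b_a-b_i+\eta_a(\xi_a-\xi_i)$. For distinct $a,i<n$ we have
\[
g(a,i)=\tfrac12\kappa(\xi_a-\xi_i)^2>0 .
\]
As $\kappa\to0$, we also have, for all $a,i<n$,
\[
g(a,n)-\frac{n\eta_a}{w_n}\longrightarrow-b_n>0,\qquad g(n,i)\longrightarrow b_n+\eta_n(\xi_n-\xi_i)\ge-b_n>0 .
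\]
Fix $\kappa$ so small that (C2) holds and all these quantities are positive. Then fix $\Delta\in(0,1]$ such that each of them is at least $3\Delta$.

\smallskip
\underline{Step 3: the numbers $\sigma$ and $r_i$.} Let $G$ be given by Lemma~\ref{lem:kronecker} for the offsets $b_i$ and accuracy $\Delta$. Nothing chosen so far depends on $\sigma$. For any integer $\sigma\ge8n$, there are a number $s$ and integers $q_i$ with
\[
0\le s-\sigma\bigl(x_1+\tfrac1{10}\bigr)\le G\qquad\text{and}\qquad|q_i/w_i-s-b_i|<\Delta .
\]
Put $r_i=q_i-\sigma t_i$. Then $r_i/w_i$ differs from $\sigma(\frac1{10}+\xi_i)$ by at most $G+|b_i|+1$. Since $\frac1{10}\le\frac1{10}+\xi_i<\frac15$, a large enough $\sigma$ gives $0<r_i\le\sigma w_i/4$ for all $i$. So the $r_i$ are positive integers and (C1) holds. Finally,
\[
L_a(a)-L_a(i)=\frac{q_a}{w_a}-\frac{q_i}{w_i}+\eta_a(\xi_a-\xi_i)\ge g(a,i)-2\Delta ,
\]
which gives (C3) and (C4). The theorem follows from Lemma~\ref{lem:template} with $\alpha=1$.
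\end{proof}

Neither irrational numbers nor chores of zero cost are essential.

\begin{corollary}\label{cor:generic}
For every $n\ge2$, the weight vectors that admit an additive instance with no MMAX allocation form an open dense subset of full measure in the simplex of positive weights. For each of them, the costs can be taken to be positive integers. These instances have no epistemic EFX allocation either.
\end{corollary}

\begin{proof}
An instance has finitely many allocations, and both sides of \eqref{eq:mmax} are continuous in the weights and costs. So if every allocation violates \eqref{eq:mmax}, this remains true after a small perturbation. This proves openness. It also lets us make the costs positive and rational, and then integral by scaling. By Theorem~\ref{thm:main}, the complement of the set is covered by countably many hyperplanes through the origin, each meeting the simplex in a null set. This gives full measure and density. The last claim is Lemma~\ref{lem:basic}(iii).
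\end{proof}

\subsection{An Inverse-Polynomial Lower Bound}

Theorem~\ref{thm:main} bounds neither the number of chores nor the gap. We obtain both bounds by choosing the weights last.

\begin{theorem}\label{thm:gap}
For every $n\ge3$, there is an ordered additive instance with $n$ agents, rational weights and $O(n^3)$ chores that has no $(1+(9n)^{-7})$-MMAX allocation.
\end{theorem}

\begin{proof}
Let
\[
\sigma=24n^2,\qquad\beta=\frac1{16\sigma},\qquad\kappa=\frac{\beta}{6n\sigma}=\frac1{96n\sigma^2}.
\]
Let $t_1=t_n=n$, and $t_i=1$ for $1<i<n$. For $i<n$, put
\[
r_i=i\,t_i,\qquad\psi_i=\sigma+i+\kappa i^2,\qquad\eta_i=\frac{2\kappa i\sigma+\kappa i^2}{1+2\kappa i}.
\]
For agent $n$, put $r_n=2n\,t_n$, $\psi_n=\sigma+2n+\beta$ and $\eta_n=\frac1{4n}$. The weights are $w_i=t_i\psi_i/W$, where $W=\sum_it_i\psi_i$. The instance has $O(n^3)$ chores. Note that
\[
\sigma<\psi_1<\dots<\psi_{n-1}\le\sigma+n,\qquad\sigma+2n<\psi_n<2\sigma,\qquad W\le3n\psi_n,\qquad Q\le W.
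\]
We verify the conditions of Lemma~\ref{lem:template} with $\Delta=W\kappa/(2\sigma)\le3n\kappa\le1$.

For (C1), we have $\sum_ir_i\le3n^2\le\sigma/4$. Also, the numbers $t_i/w_i=W/\psi_i$ differ by at most
\[
\frac{W(\psi_n-\psi_1)}{\psi_1\psi_n}\le\frac{3n\cdot2n}{\sigma}=\frac14 .
\]
Condition (C2) holds because $w_1/w_n=\psi_1/\psi_n\ge\frac12$, and $\eta_a\le3\kappa n\sigma=\beta/2\le\eta_n$ for $a<n$.

Let $a,i<n$. The choice of $\eta_a$ gives the identity $(\sigma+i-\eta_a)(1+2\kappa a)=\psi_i-\kappa(i-a)^2$. Hence
\[
\frac{L_a(i)}{W}=\frac{\sigma+i-\eta_a}{\psi_i}=\frac1{1+2\kappa a}\left(1-\frac{\kappa(i-a)^2}{\psi_i}\right).
\]
Since $\psi_i(1+2\kappa a)\le2\sigma$, condition (C3) holds for distinct $a,i<n$. We also get $L_a(a)/W\ge1-2\kappa n$, whereas
\[
\frac1W\left(L_a(n)+\frac{n\eta_a}{w_n}\right)=\frac{\sigma+2n}{\psi_n}=1-\frac\beta{\psi_n}\le1-3\kappa n .
\]
This gives (C4), and with it (C3) for $i=n$. Finally, let $a=n$ and $i<n$. Then $L_n(n)/W=1-(\eta_n+\beta)/\psi_n$ and $L_n(i)/W\le1-\eta_n/\psi_i$, so
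\[
\frac{L_n(n)-L_n(i)}W\ge\frac{\eta_n(\psi_n-\psi_i)-\beta\psi_i}{\psi_i\psi_n}\ge\frac{\frac14-\frac18}{4\sigma^2}\ge\frac\kappa{2\sigma}.
\]
Thus Lemma~\ref{lem:template} applies, and $\Delta/Q\ge\kappa/(2\sigma)=1/(192\cdot24^3\,n^7)>(9n)^{-7}$.
\end{proof}

\section{Computing Approximate MMAX Allocations}

By Lemma~\ref{lem:ordered}, we may assume throughout this section that the instance is ordered.

\subsection{MMAX for All Agents but One}

The impossibility results cannot be strengthened to force two agents to violate MMAX.

\begin{proposition}\label{prop:allbutone}
For additive costs and arbitrary weights, one can compute in polynomial time an MMA1 allocation that is MMAX to at least $n-1$ agents.
\end{proposition}

\begin{proof}
Weighted PROPX allocations can be computed in polynomial time \cite{llw}. Compute one for $M-f_1$ together with a dummy chore of cost zero. (If $M-f_1$ costs some agent nothing, give her everything.) Let $j$ be the agent who holds the dummy, and replace the dummy by $f_1$. For $i\ne j$ and $f\in X_i$ we have $c_i(X_i-f)\le w_ic_i(M-f_1)\le w_ic_i(M-f)$. For agent $j$ we have $c_j(X_j-f_1)\le w_jc_j(M-f_1)$. Both claims follow from Lemma~\ref{lem:basic}(ii).
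\end{proof}

\subsection{Optimal Approximation for $n=2$}

We first recall why no ratio below $\sqrt\phi$ is possible \cite{hsy}. Take $w_1/w_2=\sqrt\phi$, $c_1=(\phi,\phi,1,0)$ and $c_2=(1,1,0,0)$. If agent 2 holds one of $f_1,f_2$ together with any other chore, her ratio is at least $\sqrt\phi$. If she holds one of them alone, or neither of them, the ratio of agent 1 is at least $\sqrt\phi$.

For the upper bound, let $\alpha=\sqrt\phi$, assume $w_1\ge w_2$, and put
\[
k=\frac{w_1}{\alpha w_2},\qquad A=\frac{\alpha w_1}{w_2}=\phi k .
\]
Scale the costs so that $c_1(M)=1+A$ and $c_2(M)=1+k$. Suppose that agent 1 gets $X$ and agent 2 gets $Y$. Writing $l$ for the last chore of her own bundle, agent 1 accepts if $c_1(X-l)\le A\,c_1(Y)$, and agent 2 accepts if $k\,c_2(Y-l)\le c_2(X)$. Call $Y$ a \emph{cover} if $c_1(Y)\ge1$. Then agent 1 accepts whenever $Y$ is a cover, and agent 2 accepts whenever $c_2(Y)\le1$. Algorithm~\ref{alg:two} tries a short list of candidates for $Y$.

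\begin{algorithm}[h]
\caption{Optimal approximation for two agents}\label{alg:two}
\KwIn{An ordered instance with $w_1\ge w_2$, scaled as above and padded with chores of cost zero so that $m\ge4$}
\KwOut{A $\sqrt\phi$-MMAX allocation}
\If{$k\le1$}{
Add $f_1,\dots,f_m$ in turn to the currently cheaper of two piles under $c_1$\;
\Return the allocation in which agent 2 takes the pile that is cheaper under $c_2$\;}
List the chores by nondecreasing ratio $c_2(f)/c_1(f)$, with those of $c_1(f)=0$ at the end\;
Let $D$ be the longest initial segment of this list that is not a cover, and $f^*$ the next chore\;
Let $Y^*$ be the shortest initial segment of $D\cup\{f^*\}$, in index order, that is a cover\;
Starting from $D$, add the other chores in decreasing index order, and stop before the $c_2$-cost first exceeds $1$. Let $X^*$ be the set of chores left out\;
Let $T=M\setminus\{f_1,f_2,f_3\}$ and $x=1-c_1(f_2)$. If $x>0$, repeatedly cut from $T$ a shortest initial \emph{block} of $c_1$-cost at least $x$, as long as one exists\;
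Try as $Y$ the sets $\{f_1\}$, $\{f_2,f_3\}$, $\{f_2,f_4\}$, $M\setminus\{f_1,f_2\}$, $T$, $Y^*$, $M\setminus X^*$, and $\{f_2\}\cup B$ for each block $B$\;
\Return an allocation $(M\setminus Y,Y)$ that both agents accept\;
\end{algorithm}

\begin{theorem}\label{thm:two}
For two agents with additive costs and arbitrary weights, a $\sqrt\phi$-MMAX allocation, and hence a $\sqrt\phi$-EFX allocation, can be computed in polynomial time.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:two} runs in polynomial time, and deleting the padding afterwards harms neither agent. Suppose that $k\le1$. Under $c_1$, each pile without its last chore costs at most as much as the other pile. Since $A\ge1$, agent 1 accepts either pile. Agent 2 accepts the pile that she chooses.

Now let $k>1$, and put $\theta=A/(1+A)$. Since $A>\phi$, we have $\theta>1/\phi$, and so
\begin{equation}\label{eq:theta}
A-\theta=\theta A>k>1 .
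\end{equation}
Suppose that every candidate $Y$ fails. Rearranging the acceptance conditions gives two rules, in which $X=M\setminus Y$:
\begin{align}
Y\text{ is a cover}&\ \Longrightarrow\ c_2(Y-l)+\frac{c_2(l)}{k+1}>1,&&l\text{ the last chore of }Y;\label{eq:r2}\\
c_2(Y)\le1&\ \Longrightarrow\ c_1(X-l)>A-\theta\,c_1(l),&&l\text{ the last chore of }X.\label{eq:r1}
\end{align}
Agent 2 accepts $\{f_1\}$, so this set is not a cover, and $c_1(f)<1$ for all $f$. By \eqref{eq:theta}, the conclusion of \eqref{eq:r1} then implies $c_1(X-l)>1$, and hence $|X|\ge3$.

Let $\lambda=c_2(f^*)/c_1(f^*)$. We have $c_2\le\lambda c_1$ on $D\cup\{f^*\}$, and $c_2\ge\lambda c_1$ outside $D$. As $D$ has the smallest ratios, $c_2(D)\le c_1(D)\,c_2(M)/c_1(M)<1$. So $c_2(M\setminus X^*)\le1$, and $|X^*|\ge3$. The last chore $l^*$ of $X^*$ is the one that could not be added, so $c_2(X^*-l^*)<k$. Since $X^*$ avoids $D$, rule \eqref{eq:r1} gives
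\begin{equation}\label{eq:upper}
k>\lambda\bigl(A-\theta\,c_1(f_3)\bigr).
\end{equation}
With \eqref{eq:theta}, this implies $\lambda<1$.

Let $l$ be the last chore of $Y^*$. We have $c_2(Y^*-l)\le\lambda\,c_1(Y^*-l)\le\lambda$, so \eqref{eq:r2} gives $c_2(l)>(k+1)(1-\lambda)$. The cover $Y^*$ has at least two chores. Hence $l\ne f_1$, and some chore of $Y^*$ lies in $D$. Therefore
\begin{equation}\label{eq:lower}
\lambda\,c_1(f_2)>(k+1)(1-\lambda)\qquad\text{and}\qquad c_2(D)>(k+1)(1-\lambda).
\end{equation}
It follows that $1+k\ge c_2(D)+\lambda\,c_1(M\setminus D)>(k+1)(1-\lambda)+\lambda A$. Thus $A<k+1$, that is, $k<\phi$.

\smallskip
\underline{Case 1: $\{f_2,f_3\}$ is not a cover.} By \eqref{eq:lower}, $\lambda\,c_1(f_3)<\lambda-(k+1)(1-\lambda)$. Substituting this in \eqref{eq:upper} gives
\[
k>\lambda(A-\theta)+(1-\lambda)\,\theta\,(k+1)\ge\theta A,
\]
which contradicts \eqref{eq:theta}.

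\smallskip
\underline{Case 2: $\{f_2,f_3\}$ is a cover.} We have $c_2(f_1)+c_2(f_2)<k$, since otherwise \eqref{eq:r1} would apply with $X=\{f_1,f_2\}$. So $\gamma=1-c_2(f_2)$ satisfies $\gamma>1-k/2$. Rule \eqref{eq:r2} gives $c_2(f_3)>(k+1)\gamma$. As $c_2(f_3)\le1-\gamma$, we obtain $1-k/2<\gamma<1/(k+2)$. Hence $k>\sqrt2$ and $A>2.28$. Moreover, since $k<\phi$,
\begin{equation}\label{eq:tail}
c_2(T)<1+k-2(1-\gamma)-(k+1)\gamma=(k-1)(1-\gamma)<\frac{k(k-1)}2<\frac12 .
\end{equation}
So agent 2 accepts $T$, and agent 1 must reject $\{f_1,f_2,f_3\}$. Using $c_1(f_1)<1$ and $c_1(f_3)\le c_1(f_2)=1-x$, we get
\begin{equation}\label{eq:x}
c_1(T)>A-2+2x\qquad\text{and}\qquad2-x>A\,c_1(T)>A(A-2+2x).
\end{equation}

If $\{f_2,f_4\}$ were a cover, \eqref{eq:r2} would give $c_2(f_4)>(k+1)\gamma>(k+1)(2-k)/2>\frac12$, contrary to \eqref{eq:tail}. So every chore of $T$ has $c_1$-cost below $x$, and every block has $c_1$-cost below $2x$. For each block $B$, the cover $\{f_2\}\cup B$ is rejected by agent 2, so $c_2(B)>\gamma$.

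If $x>A-2$, then $x>0.28$, and \eqref{eq:x} gives the false inequality $1.72>2.28\cdot0.84$. So $x\le A-2$ and $c_1(T)>3x$, and there are at least two blocks. By \eqref{eq:tail}, $k(k-1)/2>2\gamma>2-k$. Hence $k>1.56$ and $A>\frac52$.

If $x>(A-2)/3$, then $x>\frac16$, and \eqref{eq:x} gives the false inequality $2>\frac52\cdot\frac56$. So $c_1(T)>5x$, and there are at least three blocks. But then $c_2(T)>3\gamma>3(1-\phi/2)>\frac12$, which contradicts \eqref{eq:tail}.
\end{proof}

\section{Conclusion}

For additive chores, the existence of MMAX allocations under equal weights does not survive a generic change of the weights, however small the change and however many agents there are. The optimal worst-case ratio is $\sqrt\phi$ for two agents, and it lies between $1+(9n)^{-7}$ and $1+\frac2{n-1}$ for $n\ge3$. Two questions remain. One is the exact exponent in this rate. The other is to describe the null set of weight vectors that do guarantee MMAX. Does it contain every vector in which sufficiently many agents have the same weight?

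\appendix
\section{Non-Existence for Goods}\label{sec:goods}

Consider goods, additive valuations $v_i$ and equal weights. An allocation $(A_1,\dots,A_n)$ violates MMA1 for agent $i$ if $A_{-i}\neq\emptyset$ and, for every $g\in A_{-i}$, the set $A_{-i}-g$ can be split into $n-1$ bundles that are each worth more to her than $A_i$. Chan et al.~\cite{chan} proved that MMA1 allocations exist for at most three agents. Wei et al.~\cite{wll} gave a counterexample with unequal weights.

The general question for equal weights is answered by the following result of Farhat, which builds on a bin packing construction of OpenAI~\cite{openai}. The substance is theirs; we add only the short deduction.

\begin{lemma}[{\cite[Corollary 1]{farhat}}]\label{lem:farhat}
Fix $\varepsilon>0$ and an integer $h\ge0$. For all sufficiently large $n$, there is an instance with $n$ agents and two additive valuations, with every good valued within $\varepsilon$ of $1/3$, that has the following properties. Each agent can partition the goods into $n+h$ bundles worth at least $1$ each, but no allocation gives every agent value at least $1$.
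\end{lemma}

\begin{corollary}
For all sufficiently large $n$, there is an instance of goods with $n$ agents, equal weights and two additive valuations that has no MMA1 allocation, and hence no MMAX allocation.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:farhat} with $\varepsilon=\frac1{12}$ and $h=3$. In any allocation, some agent $i$ has $v_i(A_i)<1$, and so $|A_i|\le3$. For any $g\in A_{-i}$, the set $A_i\cup\{g\}$ meets at most four of the $n+3$ bundles in her partition. At least $n-1$ of these bundles therefore lie in $A_{-i}-g$, and each is worth more to her than $A_i$. Adding the remaining goods of $A_{-i}-g$ to one of them gives the required split.
\end{proof}

\end{document}
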